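\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\sumn}{\sum_{i=1}^n}
\newcommand{\eps}{\varepsilon}

\title{Logistic Regression with Rare Events:\\
A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang (2020) that, in logistic
regression with a vanishing event probability, the maximum likelihood estimator
(MLE) is asymptotically normal with a variance inversely proportional to the
number of events. We treat the baseline odds as one more argument of the
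information function, which is continuous when that argument reaches zero. The
ordinary strong law of large numbers then gives a single limit, and this limit
determines both the distribution of the score and the location of the MLE. No
central limit theorem or third derivative is used. The proof needs less than
the original moment assumption, and we show that what it needs is necessary. We
also derive Wang's four theorems on under-sampling and over-sampling from one
calculation.
\end{abstract}

\section{Introduction}

In rare events data, a binary response equals one for only a tiny fraction of
the observations. These observations are the cases, and the others are the
controls. \citet{wang2020} showed that for such data the error of the logistic
regression MLE is asymptotically normal and of order $n_1^{-1/2}$, where $n_1$
is the number of cases. The true intercept in his model changes with the sample
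size, so the observations form a triangular array. Does a proof have to use
limit theory for such arrays? Do the score and the information matrix need
separate analyses? This paper shows that the answer to both questions is no.

Among earlier studies, \citet{king2001} and \citet{fithian2014} worked with a
fixed event probability. \citet{owen2007} held the cases fixed and let the
number of controls grow, and \citet{warton2010} and \citet{sei2013} related the
imbalanced limit to a Poisson process. Wang's framework has since been extended
to nonlinear log odds and nonuniform sampling \citep{wang2021}, to distributed
estimation with sub-Gaussian covariates \citep{li2023}, to other link functions
with bounded covariates \citep{chen2024}, and to sparse models
\citep{wang2026}.

These papers generalize the model or the estimator, and the simplest proof of
the basic theorem known to us is the original one. It makes four limit
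calculations: the variance of the score, the Lindeberg condition, a
third-derivative bound on the change in the Hessian, and the limit of the
Hessian at the true value. The last of these uses a law of large numbers from
\citet{wang2019}. The proof then applies the Basic Corollary of
\citet{hjort2011}, which rests on a lemma that upgrades pointwise convergence
of random convex functions to uniform convergence.

The tools we use are classical. Deducing normality of the score from
convergence of the information, through the fact that a likelihood ratio has
mean one, is the method of \citet{sweeting1980} and \citet{fahrmeir1985}; see
\citet{geyer2012} for an account in Le Cam's framework. Bounding a function by
its extremes over a small neighborhood goes back to \citet{wald1949}. Locating
a maximizer by comparing a sphere with its center is the argument of Lemma~2 of
\citet{hjort2011}. We carry out each of these arguments in full. Our
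contribution is to arrange the rare events problem so that they suffice, with
the following results.
\begin{itemize}
\item The main theorem of \citet{wang2020} follows from one limit calculation,
  which involves only the independent and identically distributed (i.i.d.)
  covariates. The two calculations for the score, the third-derivative bound,
  and the two imported results all drop out.
\item The moment generating function of the covariate need only be finite near
  the true slope. Without this condition the theorem is false.
\item The four sampling-based estimators of \citet{wang2020}, which have four
  separate proofs there, are instances of one estimator with one proof.
\end{itemize}

Section~\ref{sec:model} states the main theorem and explains its proof.
Section~\ref{sec:sampling} treats the sampling-based estimators, and
Section~\ref{sec:discussion} is a brief discussion. Proofs are in the appendix.
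The proof of the main theorem ends with Section~\ref{sec:proof1} and uses none
of our other results.

\section{Model setup and the main theorem}\label{sec:model}

For each $n$, we observe $n$ independent copies $(x_i,y_i)$ of a pair
$(x,y)\in\mathbb R^d\times\{0,1\}$. Write $z=(1,x\tp)\tp$, and let
$\theta_t=(\alpha_t,\beta_t\tp)\tp$ be the true coefficient vector. The
distribution of $x$ and the slope $\beta_t$ are fixed, while $\alpha_t$ depends
on $n$. The logistic model is
\begin{equation}\label{eq:model}
  \Pr(y=1\mid x)=\frac{\eps_n w}{1+\eps_n w},
  \qquad\text{where}\quad \eps_n=e^{\alpha_t},\quad w=e^{\beta_t\tp x}.
\end{equation}
We call $\eps_n$ the baseline odds. The rare events assumption is
\begin{equation}\label{eq:rare}
  \Pr(y=1)\to0\qquad\text{and}\qquad n\Pr(y=1)\to\infty .
\end{equation}
Let $n_1=\sumn y_i$. The MLE $\hat\theta$ maximizes the concave function
\[
  \ell(\theta)=\sumn\big\{y_iz_i\tp\theta-\log(1+e^{z_i\tp\theta})\big\}.
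\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rare}, that
\begin{equation}\label{eq:moment}
  \E\big(we^{r\|x\|}\big)<\infty\quad\text{for some }r>0,
\end{equation}
and that $M=\E(wzz\tp)$ is positive definite. Then $\hat\theta$ exists and is
unique with probability tending to one, and
\begin{equation}\label{eq:main}
  \sqrt{n_1}\,(\hat\theta-\theta_t)\longrightarrow
  \Nor\big\{0,\ \E(w)M^{-1}\big\}\quad\text{in distribution.}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{wang2020} asserts \eqref{eq:main} when
$\E(e^{t\|x\|})<\infty$ for every $t>0$. That assumption implies
\eqref{eq:moment}, because $w\le e^{\|\beta_t\|\|x\|}$. As in the original
theorem, the expected number of cases may grow arbitrarily slowly.
\end{remark}

\subsection{Why one limit is enough}

Put $a_n=\sqrt{n\eps_n}$. Differentiating $\ell$ twice gives
\begin{equation}\label{eq:hessian}
  -\frac{\ddot\ell(\theta_t+h)}{a_n^2}=\frac1n\sumn F(x_i;h,\eps_n),
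  \qquad
  F(x;h,s)=\frac{we^{h\tp z}}{(1+swe^{h\tp z})^2}\,zz\tp\quad(s\ge0).
\end{equation}
The function $F$ involves neither $n$ nor $y$. It is continuous in $(h,s)$, and
$F(x;0,0)=wzz\tp$. Thus a small estimation error $h$ and small baseline odds
$s$ are perturbations of the same kind, and one continuity argument shows that
the average in \eqref{eq:hessian} is close to $M$.

It follows that the nonlinear part of the local log-likelihood tends to a
quadratic form, which locates the MLE in terms of the score. But, up to sign,
this nonlinear part is exactly the cumulant generating function of the score
given the covariates. So the same limit also says that the score is
asymptotically normal.

\subsection{How many moments do we need}

A proof by generating functions might be expected to need more moments than a
proof by the Lindeberg condition. The next result shows that nothing is lost.

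\begin{proposition}\label{prop:sharp}
Suppose that $M$ is finite and positive definite but \eqref{eq:moment} fails.
Then \eqref{eq:main} fails for some sequence of intercepts satisfying
\eqref{eq:rare}.
\end{proposition}

\section{Under-sampled and over-sampled estimators}\label{sec:sampling}

For each $n$, let $(A_i,B_i)$ be i.i.d.\ copies of a nonnegative pair $(A,B)$,
independent of the data, with $\E(A)=\E(B)=1$. Their distribution may depend on
$n$. For a constant $\rho_n>0$, let $\hat\theta_\tau$ maximize
\begin{equation}\label{eq:weighted}
  \ell_\tau(\theta)=\frac1{\rho_n}\sumn\tau_i
  \big\{y_iz_i\tp\theta-\log(1+\rho_ne^{z_i\tp\theta})\big\},
  \qquad \tau_i=\rho_nA_iy_i+B_i(1-y_i).
\end{equation}
Equivalently, we fit a logistic regression with weights $\tau_i$ and subtract
$\log\rho_n$ from the fitted intercept.

\begin{theorem}\label{thm:sampling}
Assume \eqref{eq:rare}, that $\E(e^{t\|x\|})<\infty$ for every $t>0$, and that
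$M$ is positive definite. Suppose that, for finite constants $\gamma$, $c$ and
$\kappa$,
\begin{equation}\label{eq:design}
  \E(A^2)\to\gamma,\quad \eps_n\E(B^2)\to c,\quad \eps_n\rho_n\to\kappa,\quad
  \E(A^3)+\eps_n^2\E(B^3)=O(1).
\end{equation}
Then $\hat\theta_\tau$ exists and is unique with probability tending to one,
and $\sqrt{n_1}(\hat\theta_\tau-\theta_t)\to\Nor(0,V)$ in distribution, where
\[
  V=\E(w)J^{-1}\Sigma J^{-1},\qquad
  J=\E\Big(\frac{w\,zz\tp}{1+\kappa w}\Big),\qquad
  \Sigma=\E\Big\{\frac{w(\gamma+cw)\,zz\tp}{(1+\kappa w)^2}\Big\}.
\]
\end{theorem}

\subsection{Under-sampling the controls}

Keep every case, and keep each control independently with probability $\pi_0$,
where $\eps_n/\pi_0\to c<\infty$. Take $A=1$ and $B=\delta/\pi_0$, with
$\delta$ a Bernoulli$(\pi_0)$ variable. Since
$\eps_n^{k-1}\E(B^k)=(\eps_n/\pi_0)^{k-1}$, the conditions on $(A,B)$ in
\eqref{eq:design} hold with $\gamma=1$.

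The weighted estimator has $\rho_n=1$ and $\kappa=0$, so $J=M$ and
$\Sigma=\E\{w(1+cw)zz\tp\}$. The unweighted estimator with bias correction has
$\rho_n=1/\pi_0$ and $\kappa=c$, so $\Sigma=J=\E\{wzz\tp/(1+cw)\}$. These are
Theorems~2 and~3 of \citet{wang2020}.

\subsection{Over-sampling the cases}

Use every control once and each case $1+N$ times, where the counts $N$ are
independent Poisson variables with mean $\lambda_n\to\lambda\in[0,\infty]$.
Take $A=(1+N)/(1+\lambda_n)$ and $B=1$. Then
\[
  \E(A^2)=1+\frac{\lambda_n}{(1+\lambda_n)^2},\qquad
  \E(A^3)=\frac{1+7\lambda_n+6\lambda_n^2+\lambda_n^3}{(1+\lambda_n)^3}\le3 .
\]
The conditions on $(A,B)$ therefore hold with $c=0$ and
$\gamma=1+\lambda/(1+\lambda)^2$, read as $1$ if $\lambda=\infty$.

The weighted estimator has $\rho_n=1$ and $\kappa=0$, so
$V=\gamma\,\E(w)M^{-1}$. The unweighted estimator with bias correction has
$\rho_n=1+\lambda_n$. If $\lambda_n\eps_n\to c_o<\infty$, then $\kappa=c_o$, so
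$J=\E\{wzz\tp/(1+c_ow)\}$ and $\Sigma=\gamma\,\E\{wzz\tp/(1+c_ow)^2\}$. These
are Theorems~4 and~5 of \citet{wang2020}.

\section{Discussion and open questions}\label{sec:discussion}

The limiting distribution of the rare events MLE comes down to the continuity
of one function at zero baseline odds. Two features of the model make the proof
short: the objective is a true log-likelihood, and its Hessian does not involve
the responses. The objective \eqref{eq:weighted} has neither feature in
general, which is why we use a central limit theorem for
Theorem~\ref{thm:sampling}. It would be useful to have an equally short
argument for other link functions, and a quantitative version that lets the
dimension grow with the number of cases.

\appendix
\bigskip
\begin{center}\LARGE Appendix\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

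Norms are Euclidean for vectors and operator norms for matrices. We first
translate \eqref{eq:rare} into the notation $a_n=\sqrt{n\eps_n}$, using only
$\E(w)<\infty$. The probability $\Pr(y=1)=\E\{\eps_nw/(1+\eps_nw)\}$ is a
positive increasing function of $\eps_n$, so $\eps_n\to0$. Dominated
convergence then gives $n\Pr(y=1)/a_n^2\to\E(w)$. As $n_1$ is binomial with a
diverging mean, we have
\begin{equation}\label{eq:scale}
  \eps_n\to0,\qquad a_n\to\infty,\qquad
  n_1/a_n^2\to\E(w)\ \text{ in probability.}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We use the continuity theorem for moment generating functions: if
$\E(e^{u\tp T_n})\to e^{u\tp Mu/2}$ for every vector $u$, then
$T_n\to\Nor(0,M)$ in distribution. This is the theorem of \citet{curtiss1942}
applied to each linear combination of the coordinates.

\begin{proof}
The law of $x$ does not depend on $n$, so we may take the covariates to be the
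first $n$ terms of one i.i.d.\ sequence $X=(x_1,x_2,\dots)$. Let
$S_n=\dot\ell(\theta_t)/a_n$, and define $L_n$ and $K_n$ by
\begin{equation}\label{eq:local}
  L_n(u)=\ell(\theta_t+u/a_n)-\ell(\theta_t)=u\tp S_n-K_n(u).
\end{equation}
The responses enter $\ell$ only through its linear term, so $K_n$ depends on
the data only through $X$.

\medskip\noindent\emph{Step 1: the limit.} We show that, almost surely,
\begin{equation}\label{eq:limit}
  K_n(u)\to\tfrac12u\tp Mu\quad\text{uniformly on bounded sets.}
\end{equation}
Let $D_k(x)$ be the supremum of $\|F(x;h,s)-F(x;0,0)\|$ over $\|h\|\le1/k$ and
$0\le s\le1/k$. By continuity, $D_k(x)\downarrow0$ as $k\to\infty$. Also
$D_k(x)\le2we^{\|z\|/k}\|z\|^2$, which is integrable for $k>1/r$ by
\eqref{eq:moment}. Hence $\E\{D_k(x)\}\to0$.

Fix $R$ and $k$. For large $n$, both $R/a_n$ and $\eps_n$ are below $1/k$, so
Taylor's formula and \eqref{eq:hessian} give
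\[
  \sup_{\|u\|\le R}\big|K_n(u)-\tfrac12u\tp Mu\big|
  \le\frac{R^2}{2}\bigg\{\Big\|\frac1n\sumn F(x_i;0,0)-M\Big\|
  +\frac1n\sumn D_k(x_i)\bigg\}.
\]
By the strong law of large numbers, the right side tends almost surely to
$R^2\E\{D_k(x)\}/2$. Letting $k\to\infty$ proves \eqref{eq:limit}.

\medskip\noindent\emph{Step 2: the score.} Given $X$, the variable $e^{L_n(u)}$
is a ratio of two positive probability mass functions on $\{0,1\}^n$, with the
true one in the denominator. Its conditional mean is therefore one, that is,
\[
  \E\big(e^{u\tp S_n}\mid X\big)=e^{K_n(u)} .
\]
By \eqref{eq:limit} and the continuity theorem, $S_n\to\Nor(0,M)$ in
distribution given almost every $X$. By bounded convergence, the same holds
unconditionally.

\medskip\noindent\emph{Step 3: the maximizer.} Let $u_n=M^{-1}S_n$, which is
bounded in probability, and fix $\eta>0$. By \eqref{eq:local} and
\eqref{eq:limit},
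\[
  L_n(u_n+v)-L_n(u_n)=-\tfrac12v\tp Mv+o_P(1)
  \quad\text{uniformly over }\|v\|=\eta .
\]
With probability tending to one, this difference is negative for all
$\|v\|=\eta$, and then by concavity for all $\|v\|\ge\eta$. On that event $L_n$
attains its maximum, and does so within distance $\eta$ of $u_n$. The maximizer
is unique, since along any line $L_n$ is either strictly concave or constant,
and the set of maximizers is bounded. As $\eta$ is arbitrary,
\[
  a_n(\hat\theta-\theta_t)=M^{-1}S_n+o_P(1)\longrightarrow\Nor(0,M^{-1})
  \quad\text{in distribution.}
\]
Multiplying by $\sqrt{n_1}/a_n$ and using \eqref{eq:scale} gives
\eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
The set $\{h:\E(we^{h\tp z})<\infty\}$ is convex and contains $0$. If $0$ were
an interior point, then \eqref{eq:moment} would hold, because
$e^{r\|x\|}\le\sum_{\sigma\in\{-1,1\}^d}e^{r\sigma\tp x}$. A supporting
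hyperplane at $0$ thus gives a unit vector $v$ such that
$\E(we^{h\tp z})=\infty$ whenever $v\tp h>0$.

Fix an integer $k\ge1$, take $\eps_n=k^2/n$, and let
$C_k=\{h:\|h\|\le1,\ v\tp h\ge k^{-2}\}$. Let $q_{n,k}$ be the probability that
$\ell$ has a maximizer $\theta_t+h$ with $h\in C_k$. At such a point, the
likelihood equation for the intercept reads
\begin{equation}\label{eq:intercept}
  \frac{n_1}{k^2}=\frac1n\sumn G(x_i;h,\eps_n),\qquad
  G(x;h,s)=\frac{we^{h\tp z}}{1+swe^{h\tp z}} .
\end{equation}
Fix $T>0$. For each $h_0\in C_k$, the infimum of $G(x;h,s)$ over
$\|h-h_0\|<1/j$ and $0\le s\le1/j$ increases to $we^{h_0\tp z}$ as
$j\to\infty$. Its mean therefore exceeds $T$ for some $j$. Finitely many of the
resulting balls cover $C_k$. Applying the law of large numbers to these
finitely many infima shows that, with probability tending to one, the average
in \eqref{eq:intercept} exceeds $T$ for all $h\in C_k$. On the other hand,
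$\Pr(n_1/k^2>T)\le\E(w)/T$ by Markov's inequality. Since $T$ is arbitrary,
$q_{n,k}\to0$ as $n\to\infty$.

Now let $k_n\to\infty$ so slowly that $k_n^2/n\to0$ and $q_{n,k_n}\to0$. The
choice $\eps_n=k_n^2/n$ satisfies \eqref{eq:rare} and has $a_n=k_n$. If
\eqref{eq:main} held, then by \eqref{eq:scale} the vector
$\hat u=a_n(\hat\theta-\theta_t)$ would converge in distribution to
$\Nor(0,M^{-1})$, and so
\[
  \Pr(\hat\theta-\theta_t\in C_{k_n})
  =\Pr\big(\|\hat u\|\le a_n,\ v\tp\hat u\ge1/a_n\big)\to\tfrac12 .
\]
This contradicts $q_{n,k_n}\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sampling}}

We use Lyapunov's theorem, a special case of Proposition~2.27 of
\citet{vaart1998}. If, for each $n$, the vectors
$\zeta_{n1},\dots,\zeta_{nn}$ are i.i.d.\ with mean zero,
$n\E(\zeta_{n1}\zeta_{n1}\tp)\to\Sigma$ and $n\E\|\zeta_{n1}\|^3\to0$, then
their sum converges in distribution to $\Nor(0,\Sigma)$.

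\begin{proof}
Put $\kappa_n=\eps_n\rho_n$, and define $L_n$, $S_n$ and $K_n$ as in
\eqref{eq:local}, with $\ell_\tau$ in place of $\ell$. It suffices to show that
$S_n\to\Nor(0,\Sigma)$ in distribution, and that $K_n(u)\to u\tp Ju/2$ in
probability, uniformly on bounded sets. Indeed, $J$ is positive definite
because $M$ is, so Step~3 of Section~\ref{sec:proof1} then applies with $J$ in
place of $M$. It gives existence, uniqueness and
$a_n(\hat\theta_\tau-\theta_t)=J^{-1}S_n+o_P(1)$, and \eqref{eq:scale}
completes the proof.

Below, $C$ denotes a constant. Every dominating function is at most
$Ce^{t\|x\|}$ for some $t$, and so is integrable.

\medskip\noindent\emph{The score.} We have $S_n=a_n^{-1}\sumn\xi_iz_i$, where
$\xi=\{Ay-\eps_nwB(1-y)\}/(1+\kappa_nw)$. By \eqref{eq:model},
$\E(\xi\mid x)=0$ and
\[
  \frac{\E(|\xi|^k\mid x)}{\eps_n}
  =\frac{w\,\E(A^k)+w^k\eps_n^{k-1}\E(B^k)}{(1+\eps_nw)(1+\kappa_nw)^k}
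  \le C(w+w^k),\qquad k=2,3 .
\]
For $k=2$, dominated convergence gives $na_n^{-2}\E(\xi^2zz\tp)\to\Sigma$. For
$k=3$, we get $na_n^{-3}\E\|\xi z\|^3=O(1/a_n)$. Lyapunov's theorem applies.

\medskip\noindent\emph{The remainder.} In place of \eqref{eq:hessian} we have
$-a_n^{-2}\ddot\ell_\tau(\theta_t+h)=n^{-1}\sumn\tau_iF(x_i;h,\kappa_n)$.
The quantities
\[
  \E(\tau\mid x)=\frac{1+\kappa_nw}{1+\eps_nw}
  \qquad\text{and}\qquad
  \eps_n\E(\tau^2\mid x)=\frac{\kappa_n^2w\,\E(A^2)+\eps_n\E(B^2)}{1+\eps_nw}
\]
are both at most $C(1+w)$. Hence $J_n=n^{-1}\sumn\tau_iF(x_i;0,\kappa)$ has
mean tending to $\E\{(1+\kappa w)F(x;0,\kappa)\}=J$, and its entries have
variances $O(a_n^{-2})$. Thus $J_n\to J$ in probability.

Fix $R$, and let $\Delta_n(x)$ be the supremum of
$\|F(x;h,\kappa_n)-F(x;0,\kappa)\|$ over $\|h\|\le R/a_n$. It tends to zero by
continuity, and it is at most $2we^{\|z\|}\|z\|^2$ once $a_n\ge R$. Therefore
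$\E\{\tau\Delta_n(x)\}\le C\,\E\{(1+w)\Delta_n(x)\}\to0$. By Taylor's formula
and Markov's inequality,
\[
  \sup_{\|u\|\le R}\big|K_n(u)-\tfrac12u\tp Ju\big|
  \le\frac{R^2}{2}\Big\{\|J_n-J\|+\frac1n\sumn\tau_i\Delta_n(x_i)\Big\}
  =o_P(1).\qedhere
\]
\end{proof}

\end{document}
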